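\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\lm}{\ell_{\mathrm{m}}}
\newcommand{\la}{\ell_{\mathrm{a}}}
\newcommand{\nf}{n_{\mathrm{f}}}
\newcommand{\psc}{p_{\mathrm{sc}}}
\newcommand{\pcs}{p_{\mathrm{cs}}}
\newcommand{\ack}{\mathrm{s}}
\newcommand{\nack}{\mathrm{c}}
\newcommand{\ttx}{\tau_{\mathrm{tx}}}
\newcommand{\trx}{\tau_{\mathrm{rx}}}
\newcommand{\tdec}{\tau_{\mathrm{dec}}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}
\newcommand{\ttil}{\widetilde{\tau}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\Prob}[1]{\mathbb{P}\!\left[#1\right]}
\newcommand{\Exp}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A Coupling Proof of the Achievability Bound for Variable-Length Codes with Noisy Stop Feedback}
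\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of \"Ostman, Devassy, Durisi, and Str\"om (2019) on the average service time and the error probability achievable with variable-length stop-feedback codes, when the number of rounds is limited and the stop signal is noisy.
As in the original result, the feedback link is memoryless and independent of the forward channel, its two crossover probabilities sum to at most one, and the receiver knows when the transmitter has moved to a new message.
We draw the feedback noise in advance, so that false acknowledgments and the latency limit merge into one random deadline that does not depend on the code.
The two bounds then follow from one inequality between stopping times and one inclusion between events.
An elementary identity shows that randomizing between two codebooks suffices to meet both.
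\end{abstract}

\section{Introduction}

In a variable-length stop-feedback (VLSF) scheme, such as hybrid automatic repeat request, the transmitter sends segments of a codeword until it hears an acknowledgment.
When packets are short and the reliability target is strict, errors on the acknowledgment matter.
A false acknowledgment loses the packet, and a missed one keeps the transmitter busy after the receiver has decoded.

\"Ostman \emph{et al.}~\cite[Thm.~1]{ostman19} quantified both effects through a nonasymptotic achievability bound, which extends the noiseless-feedback bound of Polyanskiy \emph{et al.}~\cite[Thm.~3]{polyanskiy11}.
The question we address is how little is needed to prove it.

\paragraph*{Contributions}
We prove~\cite[Thm.~1]{ostman19} in full, including the requirement that the common randomness take at most two values.
The proof uses no external result beyond elementary probability.

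The theorem assumes that the crossover probabilities $\psc$ and $\pcs$ of the memoryless feedback link satisfy $\psc+\pcs\leq 1$.
In the earlier proofs, this assumption fixes the sign of a computed expression.
We use it to build the link: in each round, and regardless of its input, the link is stuck at ``stop'' with probability $\pcs$, stuck at ``continue'' with probability $\psc$, and transparent otherwise.
On such a link, earlier decoding can never delay the transmitter, which gives the service-time bound.
Moreover, the first round stuck at ``stop'' is a deadline independent of the code.
An error requires that the transmitted codeword miss this deadline or be caught up by another codeword, which gives the error bound.

\paragraph*{Prior Art}
The random codebook and the threshold decoder come from~\cite{polyanskiy11}.
Versions with finitely many rounds appear in~\cite{kim15,williamson15}, and an earlier analysis of noisy stop feedback, which excludes false acknowledgments, in~\cite{malkamaki00}.

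We know of two proofs of the bound considered here.
The original one~\cite[App.~A]{ostman19} obtains the service time from an infinite summation by parts, justified by drift theorems for random walks, and from a closed form for the increments of the conditional service time.
It splits the error event according to the round in which the receiver stops, and treats the first, intermediate, and last rounds separately.
For the reduction to two codebooks it refers to~\cite[Thm.~19]{polyanskiy11} and~\cite[Sec.~II]{trillingsgaard18}, which rest on the theorems of Carath\'eodory and Fenchel--Eggleston.

The second proof, which is shorter and is the closest to ours, is due to \"Ostman~\cite[Prop.~4]{ostman26}.
It works on the path on which all segments are sent, allows general decoding metrics, needs no drift argument, and refines the treatment of ties.
It first derives formulas for the service time and the delivery probability in terms of the decoding round~\cite[Eqs.~(2)--(3)]{ostman26}.
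It then compares the decoder with one that tests only the transmitted codeword, and obtains monotonicity of the service time, again, from a closed form for the increments.
To reach~\cite[Thm.~1]{ostman19} from there, one must still convert both formulas to the form used in that theorem.
One must also pass from ensemble averages to two codebooks.

We share with~\cite{ostman26} the uninterrupted path and the comparison with the transmitted codeword alone.
The coupling removes the increment calculation and the delivery formula, and it produces the coefficients of~\cite[Thm.~1]{ostman19} directly in their stated form.
Lemma~\ref{lem:two} replaces the convexity theorems.
Our two tools are classical, and we claim only their use here.
The three-state link is the standard monotone coupling of two Bernoulli distributions~\cite{lindvall92}.
The pairing in Lemma~\ref{lem:two} is the one used in Skorokhod's embedding to write a zero-mean distribution as a mixture of zero-mean two-point distributions~\cite{durrett19,pinelis08}.

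\paragraph*{Notation}
We write $\bX^\nu=[\bX_1,\dots,\bX_\nu]$ and denote the indicator function by $\ind{\cdot}$.
The minimum of the empty set is $\infty$, and $0^0=1$.
All functions are assumed measurable.

\section{System Model}\label{sec:model}

We adopt the setup of~\cite[Sec.~II]{ostman19}.
A message $W$, uniform on $\{1,\dots,M\}$, is sent in at most $\lm$ rounds.
In round $\nu$, the forward channel maps $\bX_\nu\in\mathcal{X}^n$ to $\bY_\nu\in\mathcal{Y}^n$ according to a kernel $P_{\bY_\nu|\bY^{\nu-1},\bX^\nu}$.
In~\cite{ostman19} these kernels are stationary and memoryless, but we shall not need this.

The receiver then sends a bit $F_\nu\in\{\ack,\nack\}$, meaning ``stop'' or ``continue'', over $\nf$ uses of the feedback channel, and the transmitter forms an estimate $\widehat{F}_\nu$.
The feedback channel is stationary and memoryless across rounds.
Its noise is independent of the message, the code, and the forward channel.
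We fix a feedback encoder and a detector, which may be randomized independently in each round.
The link from $F_\nu$ to $\widehat{F}_\nu$ is then a memoryless binary channel with crossover probabilities
\begin{equation}
  \psc=\Prob{\ack\to\nack},\qquad \pcs=\Prob{\nack\to\ack}.
\end{equation}
Any pair attained in this way is allowed, in particular the Neyman--Pearson pairs considered in~\cite{ostman19}.
As in that paper, the receiver knows whether a segment belongs to the current message or to a new one.

\subsection{Definition of a VLSF Code}

The transmitted segments do not depend on the feedback, which only determines how many of them are sent.
We may therefore generate all the outputs $\bY^{\lm}$, with the understanding that those following the last transmitted segment are never observed.
With this convention, \cite[Def.~1 and Alg.~1]{ostman19} read as follows.

\begin{dfn}\label{def:code}
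An $(\la,M,\epsilon,\lm,n,\nf)$-VLSF code consists of the feedback encoder and detector above, together with:
\begin{itemize}
  \item a random variable $U$ taking at most two values, independent of the message and of the channels, and known at both ends;
  \item encoders $\bX_\nu=f_\nu(U,W)$ and decoders $g_\nu(U,\bY^\nu)\in\{1,\dots,M\}$, for $\nu=1,\dots,\lm$;
  \item a decoding time $\tdec\in\{1,\dots,\lm,\infty\}$ such that the event $\{\tdec\leq\nu\}$ is determined by $(U,\bY^\nu)$.
\end{itemize}
In each round $\nu<\lm$ that takes place, the receiver sends $F_\nu=\ack$ if $\tdec\leq\nu$ and $F_\nu=\nack$ otherwise.
The transmitter stops after round
\begin{equation}
  \ttx=\min\bigl\{\lm,\ \min\{\nu<\lm:\widehat{F}_\nu=\ack\}\bigr\}.
\end{equation}
The estimate $\widehat{W}$ equals $g_{\tdec}(U,\bY^{\tdec})$ if $\tdec\leq\ttx$, and is an erasure otherwise.
It is required that $\Exp{\ttx}\leq\la$ and $\mathbb{P}[\widehat{W}\neq W]\leq\epsilon$.
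\end{dfn}

We call $\Exp{\ttx}$ the average service time.
The receiver outputs its estimate, or the erasure, in round $\trx=\min\{\tdec,\ttx+1,\lm\}$.

\section{Main Result}\label{sec:main}

A code must meet two constraints at once, so random coding does not directly single out one good codebook.
We first show that two codebooks are enough.

\begin{lem}\label{lem:two}
Let $C$ be a random element, and let $a$ and $b$ be bounded real functions.
There exist points $u,v$ and a number $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:two}
  \lambda a(u)+(1-\lambda)a(v)\leq\Exp{a(C)},\qquad
  \lambda b(u)+(1-\lambda)b(v)\leq\Exp{b(C)}.
\end{equation}
\end{lem}

\begin{IEEEproof}
After subtracting constants, we may assume that $A=a(C)$ and $B=b(C)$ have zero mean.
If $A\leq 0$ almost surely, take $u=v$ in the set $\{a\leq 0,\,b\leq 0\}$, which has positive probability.
Otherwise, let $(A',B')$ be an independent copy of $(A,B)$, and set $m=\Exp{A\ind{A>0}}=-\Exp{A\ind{A\leq 0}}$.
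The event $\{A>0\geq A'\}$ has positive probability, and
\begin{equation}
  \Exp{(AB'-A'B)\ind{A>0\geq A'}}
  =m\,\Exp{B\ind{A\leq 0}}+m\,\Exp{B\ind{A>0}}=0.
\end{equation}
Hence, there are $u,v$ with $a(u)>0\geq a(v)$ and $a(u)b(v)-a(v)b(u)\leq 0$.
Choose $\lambda$ and $1-\lambda$ proportional to $-a(v)$ and $a(u)$, respectively.
The first mixture in~\eqref{eq:two} is then zero, and the second is nonpositive.
\end{IEEEproof}

We now state the bound.

\begin{thm}\label{thm:main}
Consider the setup of Section~\ref{sec:model} with $\psc+\pcs\leq 1$.
Fix positive integers $M$, $\lm$, and $n$, a real number $\gdec$, a distribution for $\bX^{\lm}$, and decoding metrics $\imath_\nu:\mathcal{X}^{\nu n}\times\mathcal{Y}^{\nu n}\to[-\infty,\infty]$, $\nu=1,\dots,\lm$.
Let $\bY^{\lm}$ be the channel output for the input $\bX^{\lm}$, and let $\widetilde{\bX}^{\lm}$ be a copy of $\bX^{\lm}$ independent of $(\bX^{\lm},\bY^{\lm})$.
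Define
\begin{align}
  \tau&=\min\{1\leq\nu\leq\lm:\imath_\nu(\bX^\nu,\bY^\nu)\geq\gdec\},\label{eq:tau}\\
  \ttil&=\min\{1\leq\nu\leq\lm:\imath_\nu(\widetilde{\bX}^\nu,\bY^\nu)\geq\gdec\}.\label{eq:tautilde}
\end{align}
Then there exists an $(\la,M,\epsilon,\lm,n,\nf)$-VLSF code with
\begin{align}
  \la&\leq\sum_{\nu=0}^{\lm-1}(G_{\nu+1}-G_\nu)\,\Prob{\tau>\nu},\label{eq:service}\\
  \epsilon&\leq\sum_{\nu=1}^{\lm}\xi_\nu\Bigl(\alpha_\nu\,\Prob{\tau>\nu}+(M-1)\,\Prob{\tau\geq\nu,\ \ttil=\nu}\Bigr).\label{eq:error}
\end{align}
Here, $\xi_\nu=(1-\pcs)^{\nu-1}$, $\alpha_\nu=\pcs$ for $\nu<\lm$, $\alpha_{\lm}=1$, $G_0=0$, and, for $\nu=1,\dots,\lm$,
\begin{equation}\label{eq:G}
  G_\nu=\sum_{k=1}^{\nu-1}k\,\xi_k\,\pcs
  +\xi_\nu\left[\sum_{k=\nu}^{\lm-1}k\,\psc^{k-\nu}(1-\psc)+\lm\,\psc^{\lm-\nu}\right].
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

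To obtain~\cite[Thm.~1]{ostman19}, take the channel and the input process stationary and memoryless, and let $\imath_\nu$ be the information density $\log(\mathrm{d}P_{\bY^\nu|\bX^\nu}/\mathrm{d}P_{\bY^\nu})$.
The crossing times in~\cite{ostman19} are not restricted to $\nu\leq\lm$.
This makes no difference, because the events in~\eqref{eq:service} and~\eqref{eq:error} involve only the first $\lm$ rounds.
The positivity of the mutual information, which is assumed there, is not needed.

The proof also explains the coefficients.
If $K$ is the random deadline described in the introduction, then $\xi_\nu=\Prob{K\geq\nu}$ and $\xi_\nu\alpha_\nu=\Prob{K=\nu}$, and~\eqref{eq:error} says that
\begin{equation}\label{eq:compact}
  \epsilon\leq\Prob{\tau>K}+(M-1)\,\Prob{\ttil\leq\min\{\tau,K\}}.
\end{equation}
This is the noiseless-feedback bound with the fixed deadline $\lm$ replaced by $K$.

Two known variants follow from the same construction.
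If the constraint in Definition~\ref{def:code} is placed on $\Exp{\trx}$ rather than $\Exp{\ttx}$, then Theorem~\ref{thm:main} holds with~\eqref{eq:service} replaced by the bound~\cite[Eq.~(14)]{ostman19}
\begin{equation}\label{eq:latency}
  \la\leq 1+\sum_{\nu=1}^{\lm-1}\xi_\nu\,\Prob{\tau>\nu},
\end{equation}
as shown in Appendix~\ref{app:rx}.
In Appendix~\ref{app:ties}, we recover the sharper treatment of ties in~\cite[Prop.~4]{ostman26}.

\section{Conclusion}

We have reproved the achievability bound of~\cite{ostman19} by writing a feedback link with $\psc+\pcs\leq 1$ as a mixture of two stuck links and a transparent one.
Both parts of the bound then come from statements that hold for every realization of the codebook and of the noise.
The bound is unchanged, so the numerical evaluations in~\cite{ostman19} apply as they stand.
Like the original result, our argument assumes that the receiver always recognizes the start of a new message.
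It does not cover a loss of synchronization.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph*{The code}
Draw a codebook $C$ of $M$ independent codewords $\bC^{\lm}(1),\dots,\bC^{\lm}(M)$, each distributed as $\bX^{\lm}$, and reveal it to both ends.
Let $\tau_w$ be the first $\nu\leq\lm$ for which $\imath_\nu(\bC^\nu(w),\bY^\nu)\geq\gdec$.
Set $\tdec=\min_w\tau_w$, and decode to the smallest index attaining this minimum.
Given $W$, the time $\tau_W$ is distributed as $\tau$, and for every $w\neq W$ the pair $(\tau_W,\tau_w)$ is distributed as $(\tau,\ttil)$.

\paragraph*{The feedback link}
Independently of $(C,W,\bY^{\lm})$, draw independent states $S_1,\dots,S_{\lm-1}$ that equal $\ack$, $\nack$, and $\ast$ with probabilities $\pcs$, $\psc$, and $1-\pcs-\psc$.
Let $\widehat{F}_k=F_k$ if $S_k=\ast$, and $\widehat{F}_k=S_k$ otherwise.
An input $\nack$ is flipped exactly when $S_k=\ack$, and an input $\ack$ exactly when $S_k=\nack$, so this link has the prescribed law.
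To account for the latency limit, set $S_{\lm}=\ack$.
For $t\in\{1,\dots,\lm,\infty\}$, define
\begin{equation}\label{eq:KT}
  K=\min\{k:S_k=\ack\},\qquad
  T(t)=\min\bigl\{K,\ \min\{k\geq t:S_k=\ast\}\bigr\}.
\end{equation}
The transmitter stops in round $K$ or in the first transparent round from $\tdec$ on, whichever comes first.
That is, $\ttx=T(\tdec)$.
By~\eqref{eq:KT}, $T$ is nondecreasing, $T(t)\geq\min\{t,K\}$, and $T(\infty)=T(\lm)$.
Also, for $\nu=1,\dots,\lm$,
\begin{equation}\label{eq:lawK}
  \Prob{K\geq\nu}=\xi_\nu,\qquad \Prob{K=\nu}=\xi_\nu\alpha_\nu.
\end{equation}

\paragraph*{Service time}
Let $1\leq\nu\leq\lm$.
For $k<\nu$, the event $T(\nu)=k$ means that $K=k$.
For $k\geq\nu$, it means that $K\geq\nu$, $S_\nu=\dots=S_{k-1}=\nack$, and $S_k\neq\nack$.
The probabilities of these events are the coefficients of $k=1,\dots,\lm$ in~\eqref{eq:G}, so $\Exp{T(\nu)}=G_\nu$.
Since $\tdec\leq\tau_W$, we have
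\begin{equation}\label{eq:path1}
  \ttx\leq T(\tau_W).
\end{equation}
The states are independent of $\tau_W$, so $\Exp{\ttx}\leq\mathbb{E}[G_{\min\{\tau,\lm\}}]$.
This is the right-hand side of~\eqref{eq:service}, because $G_{\min\{\tau,\lm\}}$ equals the telescoping sum $\sum_{\nu=0}^{\lm-1}(G_{\nu+1}-G_\nu)\ind{\tau>\nu}$.

\paragraph*{Error probability}
If $\tau_W\leq K$ and $\tau_w>\tau_W$ for all $w\neq W$, then $\tdec=\tau_W\leq T(\tau_W)=\ttx$ and $\widehat{W}=W$.
Therefore,
\begin{equation}\label{eq:path2}
  \{\widehat{W}\neq W\}\subseteq\{\tau_W>K\}\cup\bigcup_{w\neq W}\bigl\{\tau_w\leq\min\{\tau_W,K\}\bigr\}.
\end{equation}
By the union bound, the error probability is at most the right-hand side of~\eqref{eq:compact}, with $K$ independent of $(\tau,\ttil)$.
Summing over the values of $K$ in the first term and over those of $\ttil$ in the second, we write this as
\begin{equation}
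  \sum_{\nu=1}^{\lm}\Prob{K=\nu}\Prob{\tau>\nu}
  +(M-1)\sum_{\nu=1}^{\lm}\Prob{K\geq\nu}\Prob{\tau\geq\nu,\ \ttil=\nu}.
\end{equation}
By~\eqref{eq:lawK}, this is the right-hand side of~\eqref{eq:error}.

\paragraph*{Two codebooks}
Let $a(u)\in[1,\lm]$ and $b(u)\in[0,1]$ be the average service time and the error probability when the codebook is fixed to $u$.
We have just bounded $\Exp{a(C)}$ and $\Exp{b(C)}$ by the right-hand sides of~\eqref{eq:service} and~\eqref{eq:error}.
Take $u$, $v$, and $\lambda$ from Lemma~\ref{lem:two}, and let $U$ select $u$ with probability $\lambda$ and $v$ otherwise.
The resulting code conforms to Definition~\ref{def:code} and meets both bounds.\hfill\IEEEQED

\section{Proof of~\eqref{eq:latency}}\label{app:rx}

Use the construction of Appendix~\ref{app:main}.
Since $\ttx\leq K$ and $\tdec\leq\tau_W$, we have $\trx\leq\min\{\tau_W,K+1,\lm\}$.
By independence,
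\begin{equation}
  \Exp{\trx}=\sum_{\nu=0}^{\lm-1}\Prob{\trx>\nu}
  \leq\sum_{\nu=0}^{\lm-1}\Prob{\tau>\nu}\Prob{K\geq\nu},
\end{equation}
which is the right-hand side of~\eqref{eq:latency}.
Now apply Lemma~\ref{lem:two} with $a(u)$ equal to the mean of $\trx$ under the codebook $u$.\hfill\IEEEQED

\section{Simultaneous Threshold Crossings}\label{app:ties}

Let $M\geq 2$.
Suppose that the codewords crossing the threshold in the same round are ranked by a strict total order, determined by the codebook and the outputs so far, and that the top one is decoded.
For example, one may rank by metric and then by index.
This leaves $\ttx$ unchanged.
For $w\neq W$, let $\mathcal{E}_w$ be the event that $\tau_w<\tau_W$, or that $\tau_w=\tau_W<\infty$ and $w$ outranks $W$.

If $\tau_W\leq K$, then $\tdec\leq K$, so $\tdec\leq\ttx$ and decoding takes place.
It returns $W$ unless some $\mathcal{E}_w$ occurs, in which case $\tau_w\leq K$.
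Hence, \eqref{eq:path2} holds with $\mathcal{E}_w\cap\{\tau_w\leq K\}$ as the $w$th event of the union.
Let $\widetilde{W}$ be drawn uniformly from the messages other than $W$.
The union bound and~\eqref{eq:lawK} give
\begin{equation}
  \mathbb{P}[\widehat{W}\neq W]\leq\Prob{\tau>K}
  +(M-1)\sum_{\nu=1}^{\lm}\xi_\nu\,\Prob{\mathcal{E}_{\widetilde{W}},\ \tau_{\widetilde{W}}=\nu}.
\end{equation}
Since $\Prob{\tau>K}=1-\sum_{\nu=1}^{\lm}\xi_\nu\,\Prob{\tau=\nu}$, this is the ensemble bound~\cite[Eq.~(18a)]{ostman26}.
By Lemma~\ref{lem:two}, two codebooks suffice to meet it together with~\eqref{eq:service}.\hfill\IEEEQED

\end{document}
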